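# How the covariate governs the likelihood ratio for a mixture of two Gaussian experts with constant weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the likelihood ratio test statistic (LRTS) for one known Gaussian regression expert against its mixture with a second one. The covariate is scalar, the noise variance is one, and the mixing weight does not depend on the input. We ask how the null behavior of the LRTS depends on the law of the covariate. For an exponential covariate, the LRTS is equivalent to $\log\log n$. If this covariate is rounded down to a geometric grid of ratio at most $1.1$, the LRTS is bounded in probability, although the slope and the weight are unrestricted and the $\chi^2$ divergence is infinite for every nonzero slope. Polynomial grids give every equivalent $\gamma\log\log n$ with $0<\gamma<1$. A non-asymptotic tail bound shows that no scalar design gives more than $(1+o(1))\log\log n$.

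**keywords** Mixture of experts, likelihood ratio test statistic, covariate design, infinite Fisher information

## 1 Introduction

A mixture of experts combines several regression models by means of weights, and the choice of the number of experts rests on the size of the LRTS when one expert is superfluous. The simplest instance is the conditional density

$$g(y\mid x)=(1-\pi)\varphi(y)+\pi\varphi(y-\theta x),$$

where $\varphi$ is the standard normal density and the true density is $\varphi(y)$. Olteanu and Rynkiewicz [12] considered it with a standard normal covariate. They observed that the $L^2$ norm of the density ratio blows up as $\theta\to1/\sqrt2$, and deduced from a criterion of Fukumizu [5] that the LRTS diverges. They gave no rate. Since the model is conditional, the law of the covariate is a free ingredient of this example. Does an infinite $L^2$ norm always make the LRTS diverge, and how large can the covariate make it?

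A constant covariate gives the location problem of Hartigan [8]. There the LRTS minus $\log\log n$ has an extreme value limit (Bickel and Chernoff [2], Liu and Shao [11]). The general theories of the LRTS (Gassiat [6], Liu and Shao [10]) and of minimal penalties (Gassiat and van Handel [7]) rest on entropy conditions. Battey, McCullagh and Xiang [1] treat density ratios of infinite variance, with a fixed second component. Worst-case designs have been studied for logistic regression by Chardon, Pathak and Zhivotovskiy [3].

Section 2 shows on an example that rounding the covariate can slow the divergence or remove it. Section 3 gives the sharp growth rate over all designs. The proofs are in the appendix.

## 2 The model and an example

Let $Y_1,\dots,Y_n$ be independent standard normal variables, independent of the real covariates $X_1,\dots,X_n$. Put $l_\mu(y)=\exp(\mu y-\mu^2/2)$ and

$$\ell(\pi,\theta)=\sum_{i=1}^n\log\bigl(1-\pi+\pi\,l_{\theta X_i}(Y_i)\bigr),\qquad \lambda_n=\sup_{\pi\in[0,1],\ \theta\in\Theta}\ell(\pi,\theta).$$

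The LRTS is $2\lambda_n$. The slope set is $\Theta=\{\theta\in\mathbb R:|\theta|\le T\}$ with $0<T\le\infty$. In this section the $X_i$ are independent copies of a variable $X$.

### 2.1 The scores

The usual approximation of the LRTS is built on the scores $(l_{\theta X}(Y)-1)/\|l_{\theta X}(Y)-1\|_2$. The squared denominator is the $\chi^2$ divergence

$$E\exp(\theta^2X^2)-1.\tag{1}$$

For a standard normal covariate it is finite exactly when $|\theta|<1/\sqrt2$.

### 2.2 A rounded covariate

Let $X^*$ be a standard exponential variable. A *grid* is a sequence $1=v_0<v_1<\cdots$ tending to infinity with $v_{j+1}/v_j\le1.1$. The *rounded covariate* is the largest $v_j\le X^*$, or $0$ if $X^*<1$. For $X^*$ and all its rounded versions, (1) is infinite at every $\theta\ne0$, so none of the above scores exists.

#### 2.2.1 Divergence of the LRTS

**Theorem 1.** *The ratio $2\lambda_n/\log\log n$ converges in probability*

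*(a) to $1$, if $X$ is standard normal and $T>1/\sqrt2$;*

*(b) to $1$, if $X=X^*$;*

*(c) to $\min(1,2/\kappa)$, if $X$ is rounded to the grid $v_j=(1+j/(11\kappa))^\kappa$, where $\kappa\ge1$.*

Part (a) gives the rate for the model of [12] once the slopes pass the critical value.

#### 2.2.2 Tightness of the LRTS

**Theorem 2.** *If $X$ is rounded to a grid with $\inf_jv_{j+1}/v_j>1$, then $\lambda_n=O_P(1)$, even when $\Theta=\mathbb R$.*

One such grid is $1,1.1,\dots,9.9,10,11,\dots$, the numbers with two significant digits.

The mechanism is as follows. Apart from one regular direction at $\theta=0$, the likelihood can only exploit the most extreme responses observed at each value of the covariate. On a geometric grid, only a bounded number of these values matter, with high probability.

## 3 General case

We now drop every assumption on the covariate.

**Theorem 3.** *There is an absolute constant $C$ such that, for $\Theta=\mathbb R$, every $n\ge3$, every deterministic design $x_1,\dots,x_n\in\mathbb R$ and every $u\ge2$,*

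$$P(\lambda_n\ge u)\le(u+\log\log n)^C\,\sqrt{\log n}\;e^{-u}.$$

By conditioning, the bound also holds for any random design independent of the responses. It follows that

$$2\lambda_n\le\log\log n+C'\log\log\log n$$

with probability tending to one, uniformly over designs. By Theorem 1, the power of $\log n$ in Theorem 3 cannot be lowered. To first order, the Gaussian covariate with $T>1/\sqrt2$ is a worst case.

## 4 Conclusion

**Summary.** As the law of the covariate varies, the possible constant limits of $2\lambda_n/\log\log n$ in this model are exactly the points of $[0,1]$. The LRTS can be tight even when the $\chi^2$ divergence is infinite, the slopes are unbounded and the weight is arbitrarily small.

**Choice of the penalty.** Suppose that the second expert is kept when $\lambda_n>c\log\log n$. If $c>1/2$, the probability of overfitting tends to zero for every design, with no lower bound on the weight. If $c<1/2$, it tends to one in cases (a) and (b) of Theorem 1. Vector covariates, an unknown first expert and input-dependent gates are not covered here.

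## Appendix: Proofs

We write $L=\log n$ and $\bar\Phi$ for the normal tail. The letters $c,C$ denote positive constants that may change from line to line. Replacing $Y_i$ by $-Y_i$ when $X_i<0$, we assume $X_i\ge0$. By symmetry, it suffices to prove upper bounds for $\theta>0$.

### A. Proof of Theorem 3

Discard the zero covariates and order the others as $x_1\ge\dots\ge x_n>0$. Put $\theta=e^\tau$ and $\mu_i=e^\tau x_i$. Fix $K\ge\max(2,\log(1+L))$ and let $\beta=1-1/K$. For a set $I$ of $m$ indices and an interval $\mathcal T$, put $S=1+\log m$ and

$$M(I,\mathcal T)=E\exp\Bigl(\beta^3\sup_{\pi\in[0,1],\,\tau\in\mathcal T}\ell_I\Bigr),$$

where $\ell_I$ is the part of $\ell$ indexed by $I$.

**Proposition 4.** *We have $M(I,\mathcal T)\le K^C\sqrt S$ in cases (i) and (ii), and $M(I,\mathcal T)\le K^C$ in cases (iii) and (iv):*

*(i) the length $|\mathcal T|$ is at most $K$;*

*(ii) some $N$ indices of $I$ satisfy $\mu_i^2\ge1+2\log N$ on $\mathcal T$, and $m\le2N^{3/2}$;*

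*(iii) $\mu_i\le1$ on $\mathcal T$ for all $i\in I$;*

*(iv) the $x_i$, $i\in I$, are equal, $0.505\le\mu_i/\sqrt{2\log m}\le3$ on $\mathcal T$, and $K\le2\log S$.*

Case (iv) is used only in part C. Let us first deduce the theorem.

Set $N_0=1$ and $N_{k+1}=\min(n,\lfloor2N_k^{3/2}\rfloor)$. This sequence reaches $n$ in at most $CK$ steps. The $\tau$-axis is covered by the following intervals:

- $\{\mu_1\le1\}$, where (iii) applies;
- $\{1\le\mu_{N_k}^2\le1+2L\}$, where (i) applies;
- $\{\mu_n^2\ge1+2L\}$, where (ii) applies;
- $\{\mu_{N_k}^2\ge1+2L,\ \mu_{N_{k+1}}\le1\}$.

On an interval of the last kind, apply (ii) to the first $N_{k+1}$ indices and (iii) to the others. The two bounds multiply, by independence. Summing over the intervals gives $Ee^{\beta^3\lambda_n}\le K^C\sqrt L$. Take $K=u+\log\log n$, so that $\beta^3u\ge u-3$, and apply Markov's inequality. ∎

**Proof of Proposition 4.** We bound a supremum by a total variation, as in the upcrossing method of Davies [4], along level curves of a proxy for the Hellinger distance. The sign $\lesssim$ hides a factor $K^C$ with $C$ absolute.

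*Step 1: one observation.* Write $\omega=\pi/(1-\pi)=e^{-s}$ and assume $\omega\le K$. With $l=l_\mu(Y)$, put

$$f=\pi(l-1),\quad \chi=(1-e^{-\mu^2})^{1/2},\quad z=\log(\omega\chi l),\quad \zeta=\mu(Y-\mu),\quad d=\frac{\mu^2}{e^{\mu^2}-1}.$$

Then $\partial_\tau\log l=\zeta$ and $\partial_\tau\log\chi=d$. Define

$$A(z)=\min(e^{2z},e^{\beta z}),\qquad B(z)=e^z\int_{-\infty}^ze^{-t}A(t)\,dt.$$

The function $B$ is log-concave, and

$$B'=A+B,\qquad A\le B,\qquad\min(e^z,e^{2z})\le B\le\min\bigl((1+K)e^z,e^{2z}\bigr).$$

Let $a=EA(z)$, $b=EB(z)$ and $h=E\int_{-\infty}^zB$. Then $a\le b$ and $h\le b\le2h$.

Let $\nu$ be the law of $Y$ with density $B(z)/b$ with respect to the standard normal law. This density is log-concave. Hence $\mathrm{Var}_\nu Y\le1$ and $\nu(|Y-E_\nu Y|>x)\le2e^{-x^2/2}$ (see [13]). Gaussian integration by parts gives

$$\partial_sh=-b,\qquad\partial_\tau h=b\xi,\qquad\text{where }\xi=E_\nu\zeta+d=\mu^2a/b+d.$$

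Since $d\le1$, and $d>1/2$ for $\mu\le1$,

$$\xi\le1+\mu^2,\qquad b\xi\ge\tfrac12(1+\mu^2)a.\tag{2}$$

For $\mu\le1$ we also have $|\xi-1|\le\mu^2$, and restricting to $Y\in[0,1]$ gives $a\gtrsim\omega^2\mu^2$. For $\mu\ge1$, the bound $A\le e^{\beta z}$ gives

$$a+b\xi\lesssim\mu^2e^{-\mu^2/(4K)}.\tag{3}$$

Dots will denote derivatives along a curve $s(\tau)$ with $\dot s\ge0$. We claim that

$$\dot\xi\ge-1-2\mu^2.\tag{4}$$

Put $t=\log l$ and $\sigma=s-\log\chi$, so that $\xi=E_\nu t-\mu^2/2+d$. Under $\nu$, the density of $t$ is proportional to $k(t)e^{-t^2/(2\mu^2)}$, where $k(t)=B(t-\sigma)e^{-t/2}$ is increasing. So $E_\nu(t\mid|t|)$ increases with $|t|$, and at fixed $\sigma$,

$$\partial_\tau E_\nu t=\mu^{-2}\mathrm{Cov}_\nu(t,t^2)\ge0.$$

Differentiating the density of $z=t-\sigma$ gives $\partial_\sigma E_\nu t=1-\mathrm{Var}_\nu Y\in[0,1]$. As $\dot\sigma\ge-1$ and $\dot d\ge-\mu^2$, (4) follows.

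*Step 2: tilting.* Let $Z=E(1+f)^\beta$ and $W=(1+f)^\beta/Z$, and let $Q$ be the law with density $W$. Then

$$Z\le e^{-h/K^C},\qquad E(\sqrt W-1)^2\lesssim a.\tag{5}$$

For the first bound, use $1+\beta f-(1+f)^\beta\gtrsim\min(f^2,|f|)$. On $\{Y\ge\mu+1\}$ we have $f\gtrsim e^z$, so this minimum is $\gtrsim B(z)$. That event has $\nu$-probability at least $\bar\Phi(1)$, because $B(z)e^{-z}$ is increasing.

For the second bound, write $\sqrt W=U/\|U\|_2$ with $U=(1+\omega l)^{\beta/2}$. Then $\|\sqrt W-1\|_2\le2\|U-u_0\|_2$ for any constant $u_0\ge1$. If $\mu\ge1$, use $(U-1)^2\lesssim A(z)$. If $\mu\le1$, use $|U-(1+\omega)^{\beta/2}|\le\omega|l-1|$.

Next let $w=\omega l/(1+\omega l)$ and $v=\mathrm{Var}_Q\bigl(w(\zeta-\dot s)\bigr)$. Then

$$v\lesssim a\bigl[(\xi-\dot s)^2+\mu^2+\pi^2\bigr]\qquad(\mu\le1),\tag{6}$$

$$v\lesssim E\bigl[A(z)(\zeta-\dot s)^2\bigr]\lesssim a\bigl[(\xi-\dot s)^2+\mu^2\bigr]+b\mu^2e^{-K}\qquad(\mu\ge1).\tag{7}$$

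For (6), start from

$$w(\zeta-\dot s)+\pi\dot s=\pi\,\frac{l\zeta-\dot s(1-\pi)(l-1)}{1+f}.$$

Then use $W(1+f)^{-2}\lesssim1$, $\|l\zeta-(l-1)\|_2\le C\mu^2$, $\|l-1\|_2\le C\mu$ and $|\xi-1|\le\mu^2$.

For (7), note that $Ww^2\lesssim A(z)$ and $\zeta-\dot s=(\xi-\dot s)-d+\mu(Y-E_\nu Y)$. On the event $(Y-E_\nu Y)^2>2K$, bound the contribution of the last term using $A\le B$ and the Gaussian tail of $\nu$.

*Step 3: reduction to curves.* We restore the indices; sums run over $I$. For $H>0$, the equation $\sum h_i=H$ defines a smooth increasing function $s(\tau)$, with

$$\sum b_i(\xi_i-\dot s)=0,\qquad H\le\sum b_i\le2H.\tag{8}$$

We keep the subinterval of $\mathcal T$ on which $\omega\le K$. All integrals in $\tau$ are over this subinterval. Put

$$G=\sum a_i\le2H,\qquad V=\sum v_i,\qquad\Gamma_H=\int\sqrt{GV}\,d\tau.$$

Let $\mathbf W=\prod W_i$ and $\mathbf Q=\bigotimes Q_i$. By (5) and subadditivity of the squared Hellinger distance,

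$$\mathbf Q(\mathbf W>4)\le4E(\sqrt{\mathbf W}-1)^2\lesssim G.$$

Under $\mathbf Q$, the variable $\dot{\mathbf W}/\mathbf W$ is centered with variance $\beta^2V$. So $E[|\dot{\mathbf W}|;\mathbf W>4]\lesssim\sqrt{GV}$ by Cauchy–Schwarz. Integrating from any fixed point of the curve gives

$$E\sup_\tau(\mathbf W-4)_+\lesssim H+\Gamma_H.$$

On the curve, (5) also gives $e^{\beta\ell_I}\le4+e^{-H/K^C}(\mathbf W-4)_+$.

Since $\partial\log h/\partial\log\omega\ge1$, for each $(\pi,\tau)$ with $\pi>0$ one of the curves with $H\in\beta^{\mathbb Z}$ contains a point $(\pi',\tau)$ with $\beta^2\pi\le\pi'\le\beta\pi$. The odds of $\pi'$ are at most $K$. By concavity in $\pi$, the value of $\ell_I$ at this point is at least $\beta^2$ times its value at $(\pi,\tau)$, if the latter is positive. Therefore

$$M(I,\mathcal T)\lesssim1+\sum_{H\in\beta^{\mathbb Z}}e^{-H/K^C}(H+\Gamma_H).$$

From now on $\lesssim$ may hide $(K+H+|\log H|)^C$. It suffices to prove $\Gamma_H\lesssim\sqrt{HS}$ in cases (i) and (ii), and $\Gamma_H\lesssim\sqrt H$ in cases (iii) and (iv).

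*Step 4: a monotonicity formula.* From $H\le m(1+K)\omega$ and $\omega\le K$ we get $|s|\lesssim S$. By (8),

$$\int\sum b_i\xi_i\,d\tau\le2H\int\dot s\,d\tau\lesssim HS.\tag{9}$$

Call $i$ *remote* at time $\tau$ if $\mu_i^2>16K(S+|\log H|)$. The sum of $\mu_i^4e^{-\mu_i^2/(4K)}$ over remote indices is $\lesssim H/S$, and so is its integral. With (2), (3) and (8), this gives $\dot s\lesssim S$. By the first bound in (7), a remote index has $v_i\lesssim(\mu_i^4+\dot s^2)e^{-\mu_i^2/(4K)}$. So remote indices contribute $\lesssim HS$ to $\int V$.

Since $h$ increases with $\mu$, the index of rank $k$ in $I$ has $b\le2H/k$. The integral of $\mu_i^2$ over the times at which $i$ is not remote is $\lesssim S$. Hence the last terms of (7) contribute $\lesssim HS^2e^{-K}\le HS$. Using (2), (6), (7) and (9), we obtain

$$\int V\,d\tau\lesssim HS+\int\sum a_i(\xi_i-\dot s)^2\,d\tau.\tag{10}$$

For $R\ge1$, let $F(\xi)=\xi^2/(R+\xi)$ and $\mathcal F=\sum h_iF(\xi_i)$. Then $0\le\mathcal F\le2H\dot s\lesssim HS$. By (8),

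$$\dot{\mathcal F}=\sum b_i(\xi_i-\dot s)\bigl(F(\xi_i)-F(\dot s)\bigr)+\sum h_iF'(\xi_i)\dot\xi_i.$$

Write $\sum'$ for the sum over the indices with $1+\mu_i^2\ge R$. As $F$ is convex and $F(0)=0$, its slope between $\xi_i$ and $\dot s$ is at least $\xi_i/(R+\xi_i)$. By (2), the first sum is therefore at least $\frac14\sum'a_i(\xi_i-\dot s)^2$.

By (4), the second sum is at least $-2\sum b_i\min(1,2\xi_i/R)(1+\mu_i^2)$. Put $T_R=1+\min(|\mathcal T|,S/R)$. By (8), (9) and the bound for remote indices, the integral of this last expression is $\lesssim HST_R$ in absolute value. Integrating $\dot{\mathcal F}$ gives the first bound below, and (2), (8), (9) give the second:

$$\int{\sum}'a_i(\xi_i-\dot s)^2\,d\tau\lesssim HST_R,\qquad\int{\sum}'a_i\,d\tau\lesssim HT_R.\tag{11}$$

*Step 5: the four cases.*

(i) Take $R=1$. By (10) and (11), $\int G\lesssim H$ and $\int V\lesssim HS$. So $\Gamma_H\lesssim H\sqrt S$.

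(ii) Take $R=1+\frac14\log N$, so that $T_R\le C$. Under the law $N(\mu,1)$, we have $l\ge e^{\mu^2/2}$ with probability $1/2$. Hence

$$b\ge\omega\chi^2/2\quad\text{whenever }\mu^2\ge2s.\tag{12}$$

So at $\omega=1/N$ the $N$ given indices have $h_i\ge c/N$. Since $\partial\log h/\partial\log\omega\in[1,2]$, on the curve we have $H\ge c\min(N\omega,N^2\omega^2)$. Thus $\omega^2\lesssim H/N^2$.

For the indices omitted from $\sum'$, use $a_i\le Ee^{2z}=\omega^2(e^{\mu_i^2}-1)$. They contribute $\lesssim mHN^{-2}e^{R-1}\lesssim HN^{-1/4}$ to $\int G$. They also satisfy $(\xi_i-\dot s)^2\lesssim S^2\lesssim N^{1/4}$. We conclude as in (i).

(iii) Let $\bar\mu=\max_I\mu_i$. By (8), $|\xi_i-\dot s|\le2\bar\mu^2$ and $\dot s\ge1/2$. Then (6) gives $\Gamma_H\lesssim H\int(\bar\mu+\pi)\,d\tau\lesssim H$.

(iv) The bounds of case (i) apply, so we may assume that $m$ is large. The null density of $z$ is $q(z)=q(0)e^{-\alpha z-z^2/(2\mu^2)}$, with $\alpha=\frac12+\sigma/\mu^2$.

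Suppose that $\alpha>1.99$ somewhere on the curve. There

$$H\lesssim mEe^{1.99z}\le me^{-1.99^2\mu^2/2}\le m^{-0.009},$$

so $\Gamma_H\lesssim H\sqrt S\lesssim\sqrt H$. Otherwise, split the curve according to the position of $\alpha$ relative to $\alpha_0=1-1/(2K)$.

Where $\alpha<\alpha_0$, we have $a\le Ee^{\alpha_0z}\le\omega e^{-\mu^2/(8K^2)}$. By (12) and $K\le2\log S$, this gives $G\lesssim H/S$. Since $\int V\lesssim HS$, this part contributes $\lesssim H$ to $\Gamma_H$.

Where $\alpha_0\le\alpha\le1.99$, direct integration gives $E[A(z)(1+z^2)]\lesssim q(0)\lesssim a$. The first absolute moment of a log-concave density is at most the reciprocal of its value at $0$: on each half-line, compare it with the exponential function having the same value at $0$ and the same integral. Hence $E_\nu|z|\le b/q(0)\lesssim b/a$. Here $\dot s=\xi$, so $\zeta-\dot s=z-E_\nu z-d$, and (7) gives $v\lesssim b^2/a$. Thus $GV\lesssim H^2$, and this part also contributes $\lesssim H$. ∎

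### B. Lower bounds in Theorem 1

Now let $K=\log L$. Put $\gamma=2$ in case (a) and $\gamma=1$ in cases (b) and (c). The density of $X$, or its mass at a grid point, is of exact order $e^{-x^\gamma/\gamma}$. In case (c), the grid points are at least $1/11$ apart.

*Choice of the slopes.* For $\alpha$ in a compact subinterval of $(1,2)$, define positive numbers $\mu_*,x_*,\theta,s_*$ by

$$\mu_*^2\Bigl(\frac{\alpha(\alpha-1)}\gamma+\frac{\alpha^2}2\Bigr)=L,\quad x_*^\gamma=\alpha(\alpha-1)\mu_*^2,\quad\theta=\frac{\mu_*}{x_*},\quad s_*=\bigl(\alpha-\tfrac12\bigr)\mu_*^2.$$

If $\gamma=2$, then $\theta^2=1/(\alpha(\alpha-1))$, and we take the subinterval close enough to $2$ that $\theta\le T$. If $\gamma=1$, we take $[1.2,1.3]$; then $\theta\to0$ and $2s_*-L\ge cL$. Let

$$\Psi(x,s)=L-\frac{x^\gamma}\gamma+\min_{1\le\alpha'\le2}\Bigl[\frac{\alpha'(\alpha'-1)\theta^2x^2}2-\alpha's\Bigr].$$

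The minimizer $\alpha'$ is the projection of $\frac12+s/(\theta x)^2$ on $[1,2]$, and $\partial_x\Psi=\alpha'(\alpha'-1)\theta^2x-x^{\gamma-1}$.

The function $\Psi(wx_*,s_*)/L$ depends only on $(w,\alpha)$. At $w=1$ it vanishes, with zero first derivative and negative second derivative. If $\gamma=2$, its derivative has the sign of $1-w$. If $\gamma=1$, it is negative at $0$, convex on the initial interval where $\alpha'=2$, and concave afterwards. In both cases, uniformly in $\alpha$,

$$\Psi(wx_*,s_*)\le-cL\min\bigl((w-1)^2,|w-1|\bigr).\tag{13}$$

Let $I=\{x:|x/x_*-1|\le K/\sqrt L\}$, and take $\pi=e^{-s}$ with $s=s_*+O(K)$. Put $f=\pi(l_{\theta X}(Y)-1)$. Split $\ell=\ell^{\rm in}+\ell^{\rm out}$ according to whether $X_i\in I$.

*Outside $I$.* We have $\min(f^2,|f|)\le\pi^{\alpha'}(l^{\alpha'}+1)$ and $El_\mu^{\alpha'}=e^{\alpha'(\alpha'-1)\mu^2/2}$. So (13) gives

$$nE[\min(f^2,|f|);X\notin I]\le e^{CK-cK^2}.$$

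Both $f-\log(1+f)$ and $\log^2(1+f)$ are at most $C\min(f^2,|f|)$, and $E(f\mid X)=0$. By Chebyshev's inequality, $P(|\ell^{\rm out}|>1)=o(1/L)$.

*Inside $I$.* Given $X=x\in I$, put $\mu=\theta x$. Here $\alpha'=\alpha+o(1)$, and $\log(\pi l)$ has null density $\mu^{-1}\varphi(\alpha'\mu)e^{-\alpha'z-z^2/(2\mu^2)}$.

Under the alternative $(\pi,\theta)$, the first two conditional moments of $\log(1+f)$ are the null expectations of $(1+f)\log(1+f)-f$ and $(1+f)\log^2(1+f)$. In terms of $z=\log(\pi l)$, these nonnegative functions are at least $c$ on $[0,1]$ and at most $C[\pi^2+\min(e^{2z},(1+z^2)e^z)]$. Also $\pi^2=o(\varphi(\alpha'\mu)/\mu)$, because $2\alpha'-1>\alpha'^2/2$. Hence both moments are of exact order $\varphi(\alpha'\mu)/\mu$.

The mean of $\ell^{\rm in}$ under the alternative is therefore of exact order $L^{-1/2}\int_Ie^{\Psi(x,s)}dx$, and its variance is at most a constant times its mean. In case (c) the integral is a sum over the grid, and we choose $\alpha$ so that $x_*$ is a grid point.

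Let $\eta=1/2$ in cases (a) and (b), and $\eta=\min(1/2,1/\kappa)$ in case (c). Fix $\varepsilon\in(0,1)$ and put $u=(1-\varepsilon)\eta K$. At $s=s_*$ the mean lies between $L^{-C}$ and $L^C$, and $-2\le\partial_s\Psi\le-1$. By continuity, some $s=s_*+O(K)$ makes the mean equal to $u$.

*Conclusion.* By varying $\alpha$ we obtain $m\ge cL^\eta/K$ disjoint intervals $I_k$. Given the design, the corresponding $\ell_k^{\rm in}$ are independent. Let $q_k$ be the conditional probability, under the $k$th alternative, that $|\ell^{\rm in}_k-u|\le\varepsilon u$. Then $Eq_k\to1$ uniformly in $k$, so $m^{-1}\sum q_k\to1$ in probability. A change of measure gives

$$P\bigl(\max_k\ell_k^{\rm in}<(1-\varepsilon)u\mid X_1,\dots,X_n\bigr)\le\exp\Bigl(-e^{-(1+\varepsilon)u}\sum_kq_k\Bigr),$$

which tends to $0$ in probability. Thus $\lambda_n\ge(1-\varepsilon)^2\eta K-1$ with probability tending to one.

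Together with Theorem 3, this proves Theorem 1, except for the upper bound when $\kappa>2$. ∎

### C. Proof of Theorem 2 and of the upper bound for $\kappa>2$

We first study one block of $N$ observations with a common value $\mu=\theta x$. Write $\ell(\pi,\mu)$ for its log-likelihood ratio and $l_i=l_\mu(Y_i)$. Put $t=\log N$, $r=\sqrt{2t}$ and $\rho=\mu/r$. Let

$$p(\rho)=\begin{cases}\frac12+\rho^2,&\rho\le\frac12,\\2\rho-\rho^2,&\frac12\le\rho\le1,\\1,&\rho\ge1.\end{cases}$$

This is the detection exponent of Ingster [9]. Define

$$D(\mu)=\tfrac14N\bar\Phi(r-\mu),\qquad\Lambda(\delta)=\sup\{\ell(\pi,\mu)+\pi D(\mu):\pi\in[0,1],\ \rho\ge1-\delta\}.$$

**Proposition 5.** *For large $N$:*

*(a) $R_N=\sup_{0<\mu\le1}|\sum(l_i-1)|/\mu$ satisfies $ER_N\le C\sqrt N$. For each fixed $M$, $\sup_{\pi,\,0<\mu\le1}[\ell+M\pi\mu\sqrt N]=O_P(1)$.*

*(b) With probability at least $1-C/r$, we have $\max Y_i\le r$, $\Lambda(0.495)\le t^3$, and $\sum(l_i-1)\le t^2N^{p(\rho)}$ for all $\mu\ge1$.*

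*(c) $\Lambda(0.495)=O_P(1)$, and $P(\Lambda(\delta)>0)\le C\delta^{2/3}$ for $1/r\le\delta\le0.495$.*

**Proof.** The Hermite expansion of $l_\mu$ gives $ER_N\le\sqrt N\sum_{k\ge1}(k!)^{-1/2}$. If $Y_i\le-1$ and $\mu\le1$, then $l_i-1\le-\mu/2$. Hence

$$\ell\le\pi\mu R_N-\tfrac18(\pi\mu)^2\#\{i:Y_i\le-1\},$$

which proves (a).

We now work on the event $\max Y_i\le r$, which has probability at least $1-1/r$. For $w\le y\le r$, let $F_y(w)$ be the centered number of $Y_i$ in $(w,y]$. Then $E|F_y(w)|\le(N\bar\Phi(w))^{1/2}$, and

$$\sum(l_i1_{Y_i\le y}-1)=\int_{-\infty}^y\mu\,l_\mu(w)F_y(w)\,dw-N\bar\Phi(y-\mu).\tag{14}$$

Take first $y=r$ and $1\le\mu\le r$. We have $\sqrt N\,l_\mu(w)e^{-w^2/4}\le N^{p(\rho)}$ on $[0,r]$, and $l_\mu(w)\le e^w$ for $w<0$. So the integral is at most $rN^{p(\rho)}U'$, where $U'$ does not depend on $\mu$ and $EU'\le r+1$. Markov's inequality gives the last claim of (b) for $\mu\le r$. It extends to $\mu>r$, where each $l_i$ decreases in $\mu$.

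Next choose $y$ so that $\eta=N\bar\Phi(y)$ lies in $[1/r,t]$. Then $r/2\le y\le r$. By log-concavity, $\bar\Phi(w)\le\bar\Phi(y)e^{(r+1/r)(y-w)}$ for $w\le y$. So, for $0.505\le\rho\le3$, the integral in (14) is at most $l_\mu(y)U$, where

$$U=3r\int_{-\infty}^ye^{-0.505r(y-w)}|F_y(w)|\,dw,\qquad EU\le C\sqrt\eta.$$

For $\rho\ge1-\delta$, the inequality $\bar\Phi(x)\ge\varphi(x)/(1+x_+)$ gives $N\bar\Phi(y-\mu)\ge\eta\,l_\mu(y)/(4\delta)$. The event $U\le\eta/(8\delta)$ has probability at least $1-C\delta/\sqrt\eta$. On it, (14) is at most $-D(\mu)-\eta\,l_\mu(y)/8$ for $1-\delta\le\rho\le3$.

Let $m=\#\{i:Y_i>y\}$. Apply $\log(1+f)\le f$ to the other observations and set $x=\pi l_\mu(y)$. We obtain

$$\Lambda(\delta)\le\sup_{x\ge0}\bigl[m\log(1+x)-\eta x/8\bigr]+\sum_{Y_i>y}\bigl(1+3r(Y_i-y)\bigr).\tag{15}$$

The range $\rho>3$ adds nothing, since there all $l_i\le1/2$ and so $\ell+\pi D\le0$. Three choices of $\eta$ finish the proof.

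- For $\eta=t$, we have $m\le2t$ with probability at least $1-1/t$. Then (15) is at most $Ct^2$, which completes (b).
- For $\eta$ fixed, the right side of (15) is tight, because $Em=\eta$ and $E\sum r(Y_i-y)_+\le2\eta$. As $\eta$ may be arbitrarily large, $\Lambda(0.495)=O_P(1)$.
- For $\eta=\delta^{2/3}$, we have $m=0$ with probability at least $1-\eta$, and then (15) vanishes. ∎

We now compare the blocks. Let $J=\{j:v_j\le0.6L\}$. For $\theta>0$, put

$$\rho(v)=\frac{\theta v}{\sqrt{2(L-v)}},\qquad\mathcal E(v)=(L-v)\,p(\rho(v)).$$

On the three ranges of $\rho$, the derivative $\mathcal E'(v)$ equals respectively

$$\theta^2v-\tfrac12,\qquad2\rho(1-\rho)\frac{L-v}v-\rho,\qquad-1.\tag{16}$$

Fix a small $\varepsilon>0$. Let $\delta_j=(v_j/L)^{1/4}$ if $v_j\le\varepsilon L$, and $\delta_j=0.49$ otherwise. Call $j\in J$ *small* if $\theta v_j\le1$, *high* if $\rho(v_j)\ge1-\delta_j$, and *middle* otherwise. Let $\mathcal E^*$ be the maximum of $L/2$ and of the values $\mathcal E(v_j)$ for high $j$.

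**Proposition 6.** *For every grid, every small enough $\varepsilon$, large $n$ and all $\theta>0$, each middle index satisfies $\mathcal E(v_j)\le\mathcal E^*-c\sqrt L$.*

**Proof.** Let $v=v_j$, and let $v'$ be a grid point in $[1.01v,1.111v]$. If $v\le0.35L$, the index of $v'$ is in $J$ and is middle or high. By downward induction, it is then enough to show $\mathcal E(v')-\mathcal E(v)\ge c\sqrt L$. Four cases cover all possibilities.

1. *$v>0.35L$.* Then $\mathcal E(v)\le0.65\,p(0.51)L<0.495L$.

2. *$v\le\varepsilon L$ and $\rho(v)\ge1/4$.* On $[1/4,1]$ we have $p(1.01\rho)-p(\rho)\ge c_1(1-\rho)^2$ for an absolute $c_1>0$. Hence $\mathcal E(v')-\mathcal E(v)\ge\frac12c_1\sqrt{vL}-0.111v\ge\frac14c_1\sqrt L$ when $\varepsilon$ is small.

3. *$v\le\sqrt L/20$ and $\rho(v)<1/4$.* Then $\mathcal E(v)\le9L/16$ and $\theta>20/\sqrt L$. A grid point in $[0.1L,0.11L]$ has $\rho>1$, so $\mathcal E^*\ge0.89L$.

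4. *$\sqrt L/20<v\le0.35L$ and $\rho(v)<0.51$.* If $\theta^2v\le0.9$, the bound $p(\rho)\le\frac12+\rho^2$ gives $\mathcal E(v)\le L/2-v/20$. Otherwise, note that $\rho(w)\le0.585$ and $(L-w)/w\ge1.57$ for $w\in[v,v']$. By (16), $\mathcal E'\ge0.15$ on this interval, whose length is at least $\sqrt L/2000$. ∎

**End of the proofs.** Take the grid of Theorem 2, or that of Theorem 1(c) with $\kappa>2$. Its gaps are bounded below and $|J|=o(\sqrt L)$. With probability tending to one, the block sizes $N_j=\#\{i:X_i=v_j\}$ satisfy $\log N_j=L-v_j+O(1)$ for all $j\in J$, and the event of Proposition 5(b) holds in all these blocks. We work on this event.

The derivative of $t\,p(\mu/\sqrt{2t})$ in $t$ is bounded, so $N^{p(\rho)}$ is of exact order $e^{\mathcal E(v_j)}$ in block $j$. Let $\ell_j$ be the contribution of this block and $\Lambda_j$ its variable $\Lambda(1.01\delta_j)$. Let $\Lambda_j^0\in[0,\Lambda_j]$ be the same supremum without the term $\pi D$. For high $j$ and large $n$, we have $D\ge e^{\mathcal E(v_j)}/L$, and so

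$$\ell_j\le\Lambda_j^0,\qquad\ell_j\le L^3-\pi e^{\mathcal E(v_j)}/L.$$

Combining these bounds with weights $1-L^{-3}$ and $L^{-3}$ gives

$$\ell_j\le\Lambda_j^0+1-\pi L^{-4}e^{\mathcal E(v_j)}.\tag{17}$$

Put $\theta_1=\min(\theta,1)$. Let $\mathcal H$ be the largest $e^{\mathcal E(v_j)}$ over high $j$, or $0$ if there is none. Call $j$ *active* if it is high and $\mathcal E(v_j)>\mathcal E^*-(\log L)^2$. The following bounds hold uniformly in $(\pi,\theta)$.

- By Propositions 5(b) and 6, the indices that are neither small nor active contribute at most $\pi L^{-5}(\sqrt n+\mathcal H)$ in total. They exist only if $\theta>1/L$.
- The small indices $j\ge1$ exist only if $\theta\le1$. They contribute at most $\pi\theta_1\sum_jv_jR_{N_j}=\pi\theta_1O_P(\sqrt n)$, because $\sum v_je^{-v_j/2}<\infty$.
- For the observations with $X_i>0.6L$, use $l_i-1\le\theta_1(1+X_i|Y_i|)e^{Y_i^2/2}$. With probability tending to one, all $|Y_i|\le\sqrt{2L}$. After this truncation, the sum of the coefficients of $\theta_1$ has expectation at most $CL^2n^{0.4}$. So these observations contribute at most $\pi\theta_1o_P(\sqrt n)$.

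If $\mathcal H\ge\sqrt n$, an index attaining $\mathcal H$ is active, and we apply (17) to it. Altogether, for some $M_n=O_P(1)$,

$$\ell(\pi,\theta)\le1+\sum_{j\text{ active}}\Lambda_j^0+1_{\theta\le1}\,\ell_0+M_n\pi\theta_1\sqrt n-\tfrac12\pi L^{-4}\mathcal H\,1_{\mathcal H\ge\sqrt n}.$$

If $\theta>1$, then $\mathcal H\ge n^{0.89}$, and the last term absorbs the preceding one with probability tending to one. If $\theta\le1$, Proposition 5(a) bounds $\ell_0+M_n\pi\theta\sqrt n$. Hence

$$\sup_{\pi,\,\theta>0}\ell(\pi,\theta)\le O_P(1)+\sup_{\theta>0}\sum_{j\text{ active}}\Lambda_j^0.\tag{18}$$

*Theorem 2.* The grid grows geometrically, so $\sum_{v_j\le\varepsilon L}\delta_j^{2/3}\le C\varepsilon^{1/6}$. By Proposition 5(c), the corresponding $\Lambda_j$ all vanish with probability at least $1-C\varepsilon^{1/6}-o(1)$. The number of other indices in $J$ is bounded in $n$, and each of their $\Lambda_j$ is tight. Since $\varepsilon$ may be arbitrarily small, (18) gives $\lambda_n=O_P(1)$. ∎

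*Theorem 1(c) for $\kappa>2$.* By Proposition 5(c), with probability tending to one, $\Lambda_j=0$ for all $j$ with $v_j\le L^{0.01}$.

The interval $\{v\le0.6L:\rho(v)\ge0.51\}$ contains all high grid points, and all its grid points satisfy $\mathcal E\le\mathcal E^*$. By (16), $\mathcal E$ is concave on this interval, with $\mathcal E''(v)\le-1/(2v)$ where $\rho<1$ and $\mathcal E'=-1$ elsewhere. Let $v<v'$ be consecutive grid points of the interval, on the same side of the maximizer of $\mathcal E$. Then

$$|\mathcal E(v)-\mathcal E(v')|\ge\frac{(v'-v)^2}{4v'}\ge c\,v^{1-2/\kappa}.$$

For large $n$, this exceeds $(\log L)^2$ when $v'>L^{0.01}$. So, for each $\theta$, the active indices with $v_j>L^{0.01}$ lie in one pair $\{j,j+1\}$.

On our event, $\Lambda_j^0$ is at most the supremum $\tilde\Lambda_j$ of $\ell_j$ over $\pi\in[0,1]$ and $0.505\le\mu/r\le3$. Apply Proposition 4(iv), conditionally on the design, with $K=\log(1+L)$. Since the blocks are independent,

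$$E\bigl[e^{\beta^3(\tilde\Lambda_j+\tilde\Lambda_{j+1})}\mid X_1,\dots,X_n\bigr]\le K^C.$$

There are at most $CL^{1/\kappa}$ pairs, and $\beta\to1$. A union bound and (18) give $\lambda_n\le(1/\kappa+o_P(1))\log L$. ∎

## References

[1] H. Battey, P. McCullagh and D. Xiang. Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.

[2] P. Bickel and H. Chernoff. Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In *Statistics and Probability: A Raghu Raj Bahadur Festschrift*, 1993.

[3] H. Chardon, R. Pathak and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

[4] R. B. Davies. Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* 64, 1977.

[5] K. Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* 31, 2003.

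[6] E. Gassiat. Likelihood ratio inequalities with applications to various mixtures. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 2002.

[7] E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59, 2013.

[8] J. A. Hartigan. A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, vol. II, 1985.

[9] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 1997.

[10] X. Liu and Y. Shao. Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.* 31, 2003.

[11] X. Liu and Y. Shao. Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* 123, 2004.

[12] M. Olteanu and J. Rynkiewicz. Asymptotic properties of mixture-of-experts models. *Neurocomputing* 74, 2011.

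[13] A. Saumard and J. A. Wellner. Log-concavity and strong log-concavity: a review. *Statistics Surveys* 8, 2014.
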